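# Recursive Licenses and the Complexity of XrML Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Weissman showed that answering queries in a core fragment of the license language XrML is undecidable if one grant is unrestrained, and takes polynomial time under four simultaneous restrictions. We strengthen both results for the same fragment. We answer queries by finite derivations, which agree with their algorithm whenever it terminates. The problem remains undecidable under three of the four restrictions, restraint included, even with only one conditional license. We then locate the boundary of decidability in terms of the *width* of a license, the largest number of resource variables in its conclusion or in any one of its conditions. If the recursive licenses have width at most 0, 1, or 2, and all other grants are arbitrary, then the problem is NEXPTIME-complete, Tower-complete, or undecidable, respectively. Finally, we give a family of polynomial-time fragments that properly extend theirs and allow recursion of unbounded depth.

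## 1. Introduction

XrML is a language for writing licenses, and it is the basis of the MPEG-21 Rights Expression Language. A license can make a permission depend on what other principals have said, and the resource that a permission concerns can itself be a grant. Licenses may therefore refer to one another in cycles while passing around ever larger grants. Anyone who implements the language needs to know which of these cycles an algorithm can handle.

Halpern and Weissman [2008] gave formal semantics to a core fragment of XrML, repaired its query algorithm, and studied the complexity of deciding whether a permission follows from a set of licenses. Their complexity result has two halves. The problem is undecidable if one grant may be *unrestrained*, that is, may have a resource variable that occurs only in its antecedent (their Theorem 5.1). It takes polynomial time if four restrictions hold (their Theorem 5.3): all grants are restrained, principals are not combined by union, each grant has boundedly many principal variables that occur only in its antecedent, and conditions are evaluated to bounded depth. If one of the last three restrictions is dropped, the problem is NP-hard (their Theorem 5.2). We know of no later improvement of these bounds.

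We strengthen both halves, working in the same fragment. Since their algorithm need not terminate, we define the answer to a query by finite derivations, and we prove that every terminating execution returns that answer.

We first show that restraint does not make the problem decidable. Dropping the depth bound alone makes it undecidable, even if just one license has a condition and that license has just two resource variables.

Our main result is that the number two is optimal. Suppose that, in each *recursive* license, the conclusion and each condition mention at most one resource variable apiece. Then the problem is decidable. None of the four restrictions is needed, and the other licenses may be arbitrary. The problem for this class is complete for Tower, so no tower of exponentials of fixed height bounds its cost. If recursive licenses have no resource variables, it is NEXPTIME-complete.

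We also enlarge the tractable fragment. Grants of a simple form are exempt from restraint and from the depth bound. For the other grants, the depth bound is replaced by a bound on consecutive steps of a particular kind, and a limited use of union is allowed.

The closest earlier work outside XrML concerns logic programs. Nonrecursive programs with function symbols are NEXPTIME-complete [Dantsin and Voronkov 1997], and our NEXPTIME bound is a small extension of that result. Satisfiability of one-variable clauses is EXPTIME-complete [Seidl and Verma 2008]. Such clauses remain decidable when combined with *flat* clauses [Comon-Lundh and Cortier 2003; Seidl and Verma 2008]. These results do not cover one-variable recursion interleaved with arbitrary nonrecursive clauses, which can compare and rearrange several terms at once. The decidability of that combination and its Tower-completeness are, to our knowledge, new for logic programs as well.

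We borrow Seidl and Verma's factorization of one-variable terms. We also use the saturation method for pushdown systems [Bouajjani et al. 1997], which Jha and Reps [2004] applied to authorization. Undecidability with a single recursive clause is a known phenomenon [Marcinkowski and Pacholski 1992; Hanschke and Würtz 1993]; here we need it under the restrictions above.

Section 2 recalls the syntax, and Section 3 defines the answer to a query. Section 4 contains the undecidability and decidability results, and Section 5 describes the tractable fragment. Section 6 lists what remains open. Proofs are collected in the appendix.

## 2. Syntax

We use the fragment of Halpern and Weissman [2008]. There are finitely many properties and a finite set $P_0$ of primitive principals.

- A *principal* is a union of primitive principals and principal variables.
- A *resource* is a grant or a resource variable.
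- A *conclusion* is $\mathbf{Pr}(q)$ or $\mathbf{Perm}(q,s)$, where $\mathbf{Pr}$ is a property, $q$ is a principal, and $s$ is a resource. The second form says that $q$ may issue $s$. Issuing is the only right, so we omit it from the notation.
- A *condition* is a conjunction whose conjuncts are $\mathbf{true}$ or of the form $\mathbf{Said}(q,e)$, where $e$ is a conclusion.
- A *grant* is $\forall x_1\ldots\forall x_k(d\to e)$, where the *antecedent* $d$ is a condition and $e$ is a conclusion. An antecedent $\mathbf{true}$ may be omitted.
- A *license* is a pair $(p,g)$, where $p\in P_0$ is the issuer and $g$ is a closed grant.

Principal variables range over $P_0$ and resource variables range over closed grants. Principals are compared as sets; otherwise equality is syntactic. The *variables of* the grant above are $x_1,\ldots,x_k$. Its *instances* are the expressions $d\sigma\to e\sigma$, where $\sigma$ assigns values to these variables.

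A *query* is a tuple $(e,L,R,E)$. Here $e$ is a closed conclusion, $L$ is a finite set of licenses, $R$ is a finite set of closed grants that are trusted, and $E$ is a finite set of closed conclusions that may not be used. (In XrML itself, $E=\emptyset$.) We write $N$ for the length of the query together with a list of $P_0$, and $L\cup R$ for the set of grants that are issued in $L$ or belong to $R$.

A license $(p,g)$ *affects* a grant $g'$, and any license whose grant is $g'$, if the antecedent of some instance of $g'$ has a conjunct $\mathbf{Said}(q,e')$ such that $p\in q$ and $e'$ is the conclusion of an instance of $g$. We call a license *recursive* if it lies on a cycle of this relation in $L$. The *hierarchical* license sets of Halpern and Weissman are those with no recursive license.

The *parts* of a grant are its conclusion and the conjuncts of its antecedent. The *width* of a grant, or of a license with that grant, is the largest number of its resource variables that occur in a single part. A grant is *narrow* if its width is at most 1, and *wide* otherwise. Let $\mathcal W_k$ be the set of queries in which every recursive license has width at most $k$.

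**Example 2.1.** Suppose that Alice permits herself to issue a grant $x$ if she says that she may issue "Alice may issue $x$" and Bob says that she may issue $x$. That is, she issues
$$g_1=\forall x\big(\mathbf{Said}(\mathit{Alice},\mathbf{Perm}(\mathit{Alice},\mathbf{Perm}(\mathit{Alice},x)))\wedge\mathbf{Said}(\mathit{Bob},\mathbf{Perm}(\mathit{Alice},x))\to\mathbf{Perm}(\mathit{Alice},x)\big).$$
Let $g(x,y)$ be the grant $\mathbf{Said}(\mathit{Bob},\mathbf{Perm}(\mathit{Bob},x))\to\mathbf{Perm}(\mathit{Bob},y)$, and suppose that Carol issues
$$g_2=\forall x\forall y\big(\mathbf{Said}(\mathit{Alice},\mathbf{Perm}(\mathit{Alice},g(x,y)))\to\mathbf{Perm}(\mathit{Bob},y)\big).$$
Alice's license is recursive and narrow. Carol's is wide and unrestrained, but it is not recursive. So every query with just these two licenses is in $\mathcal W_1$. □

## 3. Answering Queries

### 3.1 A Description of Query2

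The repaired algorithm of Halpern and Weissman is called $\mathbf{Query2}$. It evaluates conditions with a subroutine $\mathbf{Holds2}(d,L,S)$, which treats $\mathbf{true}$ and conjunctions in the usual way. If $d=\mathbf{Said}(q,e)$ is in $S$, the subroutine returns false. If $d=\mathbf{Said}(q,e)$ is not in $S$, it searches for an instance $d'\to e$ of a grant issued by a member of $q$ such that $\mathbf{Holds2}(d',L,S\cup\{d\})$ returns true.

The call $\mathbf{Query2}(e,L,R,E)$ returns false if $e\in E$. Otherwise it forms a set $R'$ by adding to $R$ the grant of each license $(p,g)\in L$ for which $\mathbf{Query2}(\mathbf{Perm}(p,g),L,R,E\cup\{e\})$ returns true. It then searches for an instance $d\to e$ of a grant in $R'$ such that $\mathbf{Holds2}(d,L,\emptyset)$ returns true.

A search returns true when a candidate succeeds and false when all candidates have failed. The order of evaluation is unspecified, so a call can have many executions.

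### 3.2 Derivations

We need a notion of answer that makes sense when no execution terminates. We use finite proofs, in the spirit of the proof trees of MPEG-21 [Halpern and Weissman 2008, Section 8].

A *derivation* is a finite tree whose nodes are labeled by closed $\mathbf{Said}$ conditions. A node labeled $\mathbf{Said}(q,e)$ uses a license $(p,g)\in L$ with $p\in q$ and an instance $d\to e$ of $g$. Its children are labeled by the $\mathbf{Said}$ conjuncts of $d$. A grant *yields* $e$ if it has an instance $d\to e$ such that every $\mathbf{Said}$ conjunct of $d$ is the root of a derivation.

The query $(e,L,R,E)$ *holds* if there is a *chain* $(e_0,g_0),\ldots,(e_m,g_m)$ such that

- $e_0=e$ and $g_m\in R$;
- for each $i$, the grant $g_i$ yields $e_i$, and $e_i\notin E$; and
- for each $i<m$, we have $e_{i+1}=\mathbf{Perm}(p_i,g_i)$ for some license $(p_i,g_i)\in L$.

The *targets* of the query are $e$ and the conclusions $\mathbf{Perm}(p,g)$ with $(p,g)\in L$. Once we know which grants yield which targets, finding a chain is a graph reachability problem.

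**Proposition 3.1.** *(a) A terminating execution of $\mathbf{Query2}(e,L,R,E)$ returns true iff the query holds.*

*(b) If the query holds, and no instance of a grant in $R$ has a conclusion $\mathbf{Perm}(p,g)$ with $(p,g)\in L$, then some execution returns true.*

From now on, *answering* a query means deciding whether it holds. By (a), our algorithms compute the output of $\mathbf{Query2}$ whenever there is one. They do not decide whether $\mathbf{Query2}$ terminates; it may diverge on an irrelevant license even when the query holds. The queries in all our lower bounds satisfy the assumption on $R$ in (b). So those bounds also apply to the problem as Halpern and Weissman state it, namely, whether some execution returns true.

## 4. Complexity

We keep Halpern and Weissman's names for the four restrictions.

- $\mathcal L_0$: every grant in $L\cup R$ is *restrained*, meaning that each of its resource variables that occurs in the antecedent also occurs in the conclusion.
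- $\mathcal L_1$: the query does not mention union.
- $\mathcal L_2^n$: each grant in $L\cup R$ has at most $n$ principal variables that occur in the antecedent but not in the conclusion.
- $\mathcal L_3^h$: for every call to $\mathbf{Holds2}$ made by an execution of $\mathbf{Query2}$, all call trees have height at most $h$.

They prove undecidability using a grant that violates $\mathcal L_0$, and NP-hardness for $\mathcal L_0\cap\mathcal L_1\cap\mathcal L_2^0$. Our first theorem strengthens both statements.

**Theorem 4.1.** *There are fixed sets $L$ and $R$ for which it is undecidable, given a union-free $e$, whether $(e,L,R,\emptyset)$ holds. These queries are in $\mathcal L_0\cap\mathcal L_1\cap\mathcal L_2^0$, every grant in $L\cup R$ has at most two resource variables, and only one license has an antecedent other than $\mathbf{true}$.*

The proof uses one wide license arbitrarily often. We next show that this repetition is necessary. The *rank* of a derivation is the largest number of nodes on one branch that use a wide license. A query *holds with rank $r$* if it has a chain whose derivations all have rank at most $r$. Narrow licenses are not counted, so a bound on rank limits neither the height of a derivation nor the size of the grants in it.

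Let $\exp_0(m)=m$ and $\exp_{k+1}(m)=2^{\exp_k(m)}$.

**Theorem 4.2.** *(a) There is a constant $c$ such that, given any query and any $r$, we can decide in time $\exp_{c(r+1)}(N)$ whether the query holds with rank $r$.*

*(b) For each fixed $k\ge1$, deciding whether a query holds with rank $2k+2$ is hard for nondeterministic $k$-fold exponential time, even for queries in $\mathcal W_1\cap\mathcal L_1$ with no principal variables.*

Thus the height of the tower in (a) is optimal up to a constant factor. For the upper bound, we describe the conclusions derivable with a given rank by a kind of finite automaton. We show that such descriptions are preserved both by one application of wide licenses and by unlimited application of narrow ones. For the lower bound, one narrow recursive license and two wide nonrecursive ones turn a test for $m$ steps of a computation into a test for $2^m$ steps.

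A nonrecursive license cannot be used twice on a branch, so all derivations for a query in $\mathcal W_1$ have rank at most $N$. This leads to our main result. Tower is the class of problems solvable in time $\exp_{f(N)}(1)$ for an elementary function $f$, and completeness for it is under elementary reductions [Schmitz 2016].

**Theorem 4.3.** *Answering queries is (a) NEXPTIME-complete for $\mathcal W_0$, (b) decidable and Tower-complete for $\mathcal W_1$, and (c) undecidable for $\mathcal W_k$ if $k\ge2$.*

## 5. A Larger Tractable Fragment

We now extend the polynomial-time result for $\mathcal L_0\cap\mathcal L_1\cap\mathcal L_2^n\cap\mathcal L_3^h$. Fix $n$. We allow two kinds of grants.

A grant is *simple* if it is narrow, it has at most $n$ principal variables, and none of its resource variables occurs in two conjuncts of its antecedent. It is *basic* if it is simple and so is every license that affects it, directly or through other licenses. Basic grants may be unrestrained, may use union, and may be recursive.

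A principal variable of a grant is *loose* if it occurs in a union, or occurs in the antecedent but not in the conclusion. A grant is *tight* if it is restrained and has at most $n$ loose variables.

By Theorem 4.1, some limit on the evaluation of tight grants is needed. To state it, say that a pair $(g,e')$ is *examined* if $e'$ is a target, neither $e$ nor $e'$ is in $E$, and either $g\in R$ or there is a license $(p,g)\in L$ such that $(\mathbf{Perm}(p,g),L,R,E\cup\{e,e'\})$ holds. Intuitively, $\mathbf{Query2}$ accepts $g$ as authorized when it tries to establish $e'$.

A *call path* is a sequence $c_0,\ldots,c_k$ of distinct closed $\mathbf{Said}$ conditions such that

- $c_0$ is a conjunct of $d$, for an instance $d\to e'$ of a nonbasic grant $g$ with $(g,e')$ examined; and
- if $c_j=\mathbf{Said}(q,e_j)$ and $j<k$, then $c_{j+1}$ is a conjunct of $d$, for an instance $d\to e_j$ of a nonbasic grant issued by a member of $q$.

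A closed condition is *familiar* if it can be obtained as follows. Take a conjunct of the antecedent of a grant in $L\cup R$ that mentions at most $n$ of the grant's variables, and replace those variables by primitive principals and by closed grants that occur in the query.

Let $\mathcal M^{n,h}$ be the set of queries in which every grant in $L\cup R$ is basic or tight, and no call path has more than $h$ consecutive unfamiliar conditions.

**Theorem 5.1.** *For fixed $n$ and $h$, queries in $\mathcal M^{n,h}$ can be answered in time $N^{O((n+1)(h+1))}$. Moreover,*
$$\mathcal L_0\cap\mathcal L_1\cap\mathcal L_2^n\cap\mathcal L_3^h\subsetneq\mathcal M^{n,h+1}.$$

**Example 5.2.** If all grants in $L\cup R$ are simple, then there are no call paths, so the query is in $\mathcal M^{n,0}$. This covers all three nontermination examples of Halpern and Weissman [2008, Examples 3.4–3.6], already for $n=0$.

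If the grants have no resource variables and at most $n$ principal variables each, then all conditions on call paths are familiar. So these queries are also in $\mathcal M^{n,0}$, however long their chains of delegation are. Wide recursive licenses are allowed as well, provided that they are tight and return to familiar conditions often enough. □

## 6. Concluding Remarks

In this fragment of XrML, a syntactic condition on the recursive licenses alone guarantees decidability, and a single license with two resource variables that violates the condition can destroy it. Restraint gives no such guarantee.

Several questions remain. Our Tower lower bound uses unrestrained grants, and we have not determined the complexity of $\mathcal W_1\cap\mathcal L_0$. Theorem 4.2 gives the height of the tower for rank $r$ only up to a constant factor. Finally, we have not considered negation or the features of XrML that lie outside the fragment, such as patterns and variables ranging over conditions.

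## Appendix A. Proofs

**Proposition 3.1.** *(a) A terminating execution of $\mathbf{Query2}(e,L,R,E)$ returns true iff the query holds. (b) If the query holds, and no instance of a grant in $R$ has a conclusion $\mathbf{Perm}(p,g)$ with $(p,g)\in L$, then some execution returns true.*

*Proof.* We claim that a terminating execution of $\mathbf{Holds2}(d,L,S)$ returns true iff every $\mathbf{Said}$ conjunct of $d$ has a derivation with no label in $S$. We use induction on the call tree. The only nontrivial case is $d=\mathbf{Said}(q,e)\notin S$. A smallest derivation of $d$ that avoids $S$ does not repeat $d$. So there is such a derivation iff, for some instance $d'\to e$ of a grant issued by a member of $q$, the $\mathbf{Said}$ conjuncts of $d'$ have derivations that avoid $S\cup\{d\}$. An execution that returns true has received true for one such $d'$, and an execution that returns false has received false for all of them. The claim follows.

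Similarly, a shortest chain does not repeat $e$. So, for $e\notin E$, the query holds iff $e$ is yielded by a grant $g$ that is in $R$ or has a license $(p,g)$ for which $(\mathbf{Perm}(p,g),L,R,E\cup\{e\})$ holds. Part (a) follows from the claim by induction on the call tree.

For (b), calls to $\mathbf{Query2}$ nest only finitely deeply, because $E$ grows by a target at each level. By induction from the innermost calls, each inner call adds nothing to $R$ and returns false without calling $\mathbf{Holds2}$. The assumption on $R$ also forces $m=0$ in every chain, so a grant in $R$ yields $e$. An execution that follows smallest derivations never repeats a condition on a branch, and so returns true. □

The remaining proofs are easier to read in the language of Horn clauses. A *program* is a finite set of definite clauses. A *proof* of a ground atom is a finite tree of ground instances of clauses, as usual. We need translations in both directions.

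To translate a query into a program, fix values for the principal variables of a grant $g\in L\cup R$. We then read each conclusion in $g$ as a first-order term, namely its parse tree. The resource variables of $g$ are the variables of the term. Each principal is a constant, and so is each resource variable bound by a nested quantifier.

We must ensure that resource variables receive only closed grants. Define the *type* of a subexpression to be its grammatical category together with the set of variables that are free in it but bound by a nested quantifier of $g$. Index every function symbol by the types of its arguments. The closed grants and closed conclusions are then exactly the well-typed ground terms of types $(\text{resource},\emptyset)$ and $(\text{conclusion},\emptyset)$. Substituting closed grants changes no types, so it is ordinary first-order substitution.

The program $\Pi$ has unary predicates $\mathit{Yields}_g$ and $\mathit{Says}_q$. Suppose that an assignment to the principal variables of $g$ gives the conclusion $e'$ and the conjuncts $\mathbf{Said}(q_j,e_j)$, for $1\le j\le m$. Then $\Pi$ contains
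$$\mathit{Yields}_g(e')\leftarrow \mathit{Says}_{q_1}(e_1),\ldots,\mathit{Says}_{q_m}(e_m).\tag{1}$$
For each $q$ that arises in this way and each $(p,g)\in L$ with $p\in q$, it also contains
$$\mathit{Says}_q(x)\leftarrow\mathit{Yields}_g(x).\tag{2}$$
The size of $\Pi$ is at most exponential in a polynomial in $N$.

**Lemma A.1.** *Let $e'$ be a closed conclusion, and let $\Omega$ be the set of symbols in $\Pi$, in $e'$, and in finitely many other closed conclusions. Then $g$ yields $e'$ iff $\mathit{Yields}_g(e')$ has a proof from $\Pi$ over the untyped signature $\Omega$. Both directions preserve the tree of licenses used.*

*Proof.* By construction, derivations correspond to well-typed proofs over the signature of all symbols. Given such a proof, replace each maximal subterm whose top symbol is outside $\Omega$ by a fixed constant of $\Omega$. This map commutes with the symbols in $\Omega$, so it sends instances of a clause to instances of the same clause.

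Conversely, for each type $\tau$ associated with a symbol in $\Omega$, fix a well-typed ground term $t_\tau$ of that type. If $f$ has result type $\tau$ and argument types $\tau_1,\ldots,\tau_k$, put
$$\rho_\tau(f(t_1,\ldots,t_k))=f(\rho_{\tau_1}(t_1),\ldots,\rho_{\tau_k}(t_k)).$$
On all other terms let $\rho_\tau$ have value $t_\tau$. For a well-typed term $t$ of type $\tau$, we have $\rho_\tau(t\theta)=t\theta'$, where $\theta'$ applies to each value of $\theta$ the map for the type of the variable. So these maps turn an untyped proof into a well-typed proof with the same clauses. Both transformations fix $e'$. □

For the lower bounds we start from a program with a constant $o$ and predicates of any arity. Some variables may be declared to range only over constants; the others are *term variables*. Take all function and predicate symbols as primitive principals, and code terms and atoms as grants by
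$$\ulcorner f(t_1,\ldots,t_k)\urcorner=\Big(\bigwedge_{j=1}^k\mathbf{Said}(f,\mathbf{Perm}(f,\ulcorner t_j\urcorner))\Big)\to\mathbf{Pr}(f).$$
A term variable is coded by a resource variable. A variable $u$ over constants is coded by $\mathbf{true}\to\mathbf{Pr}(u)$, where $u$ is now a principal variable.

A clause $A\leftarrow A_1,\ldots,A_m$ whose atoms have predicates $P,P_1,\ldots,P_m$ becomes the license
$$\Big(P,\ \forall\bar x\big(\textstyle\bigwedge_j\mathbf{Said}(P_j,\mathbf{Perm}(o,\ulcorner A_j\urcorner))\to\mathbf{Perm}(o,\ulcorner A\urcorner)\big)\Big).$$
Its width is the largest number of term variables in an atom of the clause. It can affect only the licenses of clauses that have $P$ in their body. The *query for* a ground atom $A$ with predicate $P$ has these licenses, together with
$$e=\mathbf{Perm}(o,\ulcorner A\urcorner),\qquad R=\{\forall x(\mathbf{Said}(P,\mathbf{Perm}(o,x))\to\mathbf{Perm}(o,x))\},\qquad E=\emptyset.$$

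**Lemma A.2.** *The query for $A$ holds iff $A$ has a proof. The query is in $\mathcal L_1$ and satisfies the assumption on $R$ in Proposition 3.1(b).*

*Proof.* No union is used and $o$ issues no license, which gives the second statement. It also follows that the query holds iff $\mathbf{Said}(P,e)$ has a derivation. Coding a proof gives a derivation. Conversely, decode closed grants recursively, sending to $o$ any grant that does not have the displayed form for a symbol $f$ of the right arity. Codes of different symbols have disjoint sets of instances, and a code determines its arguments. So decoding is well defined, and it turns a derivation into a proof. □

**Theorem 4.1.** *There are fixed sets $L$ and $R$ for which it is undecidable, given a union-free $e$, whether $(e,L,R,\emptyset)$ holds. These queries are in $\mathcal L_0\cap\mathcal L_1\cap\mathcal L_2^0$, every grant in $L\cup R$ has at most two resource variables, and only one license has an antecedent other than $\mathbf{true}$.*

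*Proof.* There is a deterministic two-counter machine for which it is undecidable, given $m$, whether the machine halts from the configuration $(q_0,m,0)$ [Minsky 1967]. Each rule $\delta$ has a source state $q_\delta$ and a new state $q'_\delta$. It requires each counter to be either zero or positive, and it adds $i_\delta,j_\delta\in\{-1,0,1\}$ to the two counters, never decrementing a zero. At most one rule applies to a configuration, and the machine halts if none does.

Take states and rules as constants, and let $s$ be a unary symbol. The variables $u,v,w$ range over constants. The only clause with a body is
$$T(u,v,w,s(x),s(y))\leftarrow\bigwedge_\delta T\big(w,\delta,q'_\delta,s^{1+i_\delta}(x),s^{1+j_\delta}(y)\big).\tag{3}$$
This clause tries all rules at once. For each $\delta$, the following facts dispose of the cases in which $\delta$ does not apply:

- $T(q,\delta,w,x,y)$, for each state $q\ne q_\delta$;
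- $T(u,\delta,w,s^{1+i_\delta}(o),y)$, if $\delta$ requires the first counter to be positive;
- $T(u,\delta,w,s^{2+i_\delta}(x),y)$, if $\delta$ requires the first counter to be zero;
- the corresponding facts for the second counter, with $j_\delta$ in the last argument.

Say that an atom *represents* a configuration $C=(q,m_1,m_2)$ if it is not an instance of a fact, its first two arguments are constants, and its other arguments are $q$, $s^{m_1+1}(o)$, and $s^{m_2+1}(o)$. Such an atom is the head of exactly one instance of (3). The body of that instance consists of the atoms
$$A_\delta=T\big(q,\delta,q'_\delta,s^{m_1+1+i_\delta}(o),s^{m_2+1+j_\delta}(o)\big).$$
The atom $A_\delta$ is an instance of a fact iff $\delta$ does not apply to $C$. If $\delta$ applies, then $A_\delta$ represents the next configuration. By induction on proofs in one direction and on computations in the other, an atom that represents $C$ has a proof iff the machine halts from $C$.

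The atom $T(o,o,q_0,s^{m+1}(o),s(o))$ represents $(q_0,m,0)$, so Lemma A.2 gives undecidability. Every variable in the body of (3) occurs in its head, and $x,y$ are the only term variables in the program. This gives the stated restrictions. □

We next prove Theorem 4.2(a), which needs four lemmas about programs with unary predicates over a finite signature that has a constant. Below, *elementary time* means time $\exp_c$ of the input size, for an absolute constant $c$. Most general unifiers (mgus) are idempotent and introduce no new variables.

A *context* is a term with exactly one variable, which may occur several times. A *letter* is a context that is not a variable and cannot be written as $u(v(x))$ with $u$ and $v$ nonvariable contexts. In such a composition both factors are smaller than the whole. So every context is a *word* $a_1(\cdots a_k(x)\cdots)$, with $k\ge0$, in letters no larger than itself. Letters are the reduced terms of Seidl and Verma [2008], and part (b) of the next lemma is theirs.

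**Lemma A.3.** *(a) Let $a(z)$ be a letter, and let $t$ be a nonvariable term that does not contain $z$ and is not of the form $a(t')$. Then an mgu of $t$ and $a(z)$ binds at least two variables.*

*(b) Two distinct letters have at most one common ground instance.*

*Proof.* Let $\mu$ be the mgu in (a). If $\mu$ binds no variable of $t$, then $t=a(z\mu)$, which is excluded. Suppose that $\mu$ binds only one variable $y$, which occurs in $t$. Then $t[y:=y\mu]=a(z)$. So $y$ is the only variable of $t$, and $y\mu$ is a context in $z$. Since $a$ is a letter, $y\mu=z$. Thus $t=a(y)$, which is also excluded.

For (b), a letter $b(x)$ other than $a$ is not of the form $a(t')$. By (a), an mgu of $b(x)$ and $a(z)$ binds both variables, and so is ground. □

Fix a finite set $\Sigma$ of letters. Also fix a finite set $G$ of ground terms that is closed under subterms, contains the ground subterms of the letters in $\Sigma$, and contains all common ground instances of distinct letters in $\Sigma$.

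A ground term is *plain* if it is outside $G$ and is an instance of a letter in $\Sigma$. A plain term equals $a(t)$ for exactly one $a\in\Sigma$ and one $t$. For a set $S$ of predicates, $S(t)$ denotes the set of atoms $Q(t)$ with $Q\in S$.

**Definition A.4.** A *presentation* consists of finitely many predicates, called *states*, and finitely many clauses. Each state has a natural number as its *level* and a set of ground terms as its meaning. The clauses are true under these meanings, and they are of two kinds:

- *transitions* $P(a(x))\leftarrow S(x)$, where $a\in\Sigma$ and no state in $S$ has a higher level than $P$;
- *exits* $P(s)\leftarrow\Gamma$, where $s$ is any term and $\Gamma$ is any finite set of atoms whose states have lower levels than $P$.

We also require *completeness*. Each true ground atom $P(t)$ must be the head of a ground instance, with true body, of a transition if $t$ is plain, and of an exit if $t$ is not plain. The size of a presentation counts its clauses, $\Sigma$, $G$, and its states with their levels in unary. □

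A *solution* of a set of atoms is a ground substitution that makes all of them true. A set of atoms is *solved* if all its arguments are variables.

**Lemma A.5.** *Given a presentation, a finite set $\Gamma$ of atoms over its states, and a finite set $X$ of variables that includes those of $\Gamma$, we can do the following in elementary time.*

*(a) Compute finitely many pairs $(\mu,B)$, with $B$ solved, such that the solutions of $\Gamma$ on $X$ are exactly the restrictions to $X$ of the substitutions $\mu\theta$, where $(\mu,B)$ is one of the pairs and $\theta$ is a solution of $B$.*

*(b) Decide whether $\Gamma$ has a solution.*

*Proof.* Let $K$ be the size of the presentation, and let $m$ be the total size of $\Gamma$ and $X$. A *token* is a triple $(t,S,k)$, where all states in $S$ have level at most $k$. It stands for the requirement $S(t)$. For each atom $P(t)\in\Gamma$, start with a token $(t,\{P\},k)$, where $k$ is the level of $P$.

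As long as some token $(t,S,k)$ has a nonvariable term, take the first such token and make one of the following moves, nondeterministically.

- *Letter move.* Choose $a\in\Sigma$ and, for each $P\in S$, a transition $P(a(x))\leftarrow S_P(x)$. Unify $t$ with $a(z)$, where $z$ is fresh, and change the token to $(z,\bigcup_P S_P,k)$.
- *Exit move.* For each $P\in S$, choose a fresh copy of an exit $P(s_P)\leftarrow\Gamma_P$. Unify $t$ with all the $s_P$, delete the token, and create tokens for the atoms in the sets $\Gamma_P$.

The run fails if the unification does. Otherwise we apply the mgu to all tokens and compose it with the substitution $\mu$ accumulated on $X$. When all tokens have variables as their terms, we output $\mu$ and the set $B$ of their requirements.

Every output gives only solutions of $\Gamma$, because the clauses are true. Conversely, let $\theta$ solve the current tokens. By completeness, $\theta$ extends to a solution after some letter move if $t\theta$ is plain, and after some exit move otherwise. So it suffices to bound the length of runs.

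A letter move keeps its token and the level of that token. An exit move replaces a token by at most $K$ tokens of lower level. Hence a run creates at most $T=m(K+1)^K$ tokens and makes at most $T$ exit moves.

Call a letter move *easy* if $t$ already has the form $a(t')$. Such a move uses the mgu $z:=t'$. It replaces $t$ by a proper subterm and leaves all other tokens unchanged. Now count the variables that occur in the tokens or in $X\mu$. An easy move does not increase their number, and an exit move increases it by at most $K$. By Lemma A.3(a), any other letter move adds one variable and eliminates at least two. So there are at most $m+KT$ letter moves that are not easy.

Represent all terms in one directed acyclic graph (dag). Unification only redirects variables to existing nodes. An easy move adds no nodes, and any other move adds at most $K$. So the dag always has at most $Z=m+K(T+m+KT)$ nodes, and every term has depth at most $Z$. There are therefore at most $TZ$ consecutive easy moves.

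The length of a run is thus polynomial in $T$. A move involves at most $(K+1)2^K$ choices, so all runs can be enumerated in elementary time. This proves (a).

For (b), call a set $S$ of states *inhabited* if $S(x)$ has a solution. A solved set has a solution iff, for each variable, the set of states applied to it is inhabited. So by (a) it suffices to tabulate the inhabited sets.

Write $S\to S'$ if some choice of a letter and of transitions for the members of $S$ gives $S'=\bigcup_PS_P$. Then $S$ is inhabited iff there is an $S'$ with $S\to^*S'$ such that some exit move on $S'(x)$ produces a set of atoms that has a solution. The "if" direction holds because the clauses are true. The converse follows from completeness, by induction on the size of a witness.

The atoms produced have levels below the highest level in $S$. So we can fill in the table in order of highest level, using (a) and the earlier entries. This takes exponentially many applications of (a), to inputs of at most exponential size. □

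The next lemma handles one application of wide licenses.

**Lemma A.6.** *Suppose that every nonground subterm of a letter in $\Sigma$ is a word over $\Sigma$. Consider a presentation and a finite set of clauses whose heads use new predicates and whose bodies use only states. In elementary time we can extend the presentation so that the new predicates are states, with the meanings that these clauses define.*

*Proof.* By Lemma A.5(a), we may assume that each clause is $H(s)\leftarrow B$ with $B$ solved. By Lemma A.5(b), we can test whether the atoms of $B$ on variables outside $s$ have a solution. We delete those atoms if they do, and the clause if they do not. So we may also assume that all variables of $B$ occur in $s$.

Let $D$ exceed the depth of every such $s$. For each new predicate $H$ and each word $v$ over $\Sigma$ of length at most $D$, create a state $H_v$ at a new highest level. Its meaning is given by
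$$H_v(t)\iff H(v(t)).$$
The state for the empty word is $H$ itself.

For each clause $H(s)\leftarrow B$ such that $s$ and $v(z)$ have an mgu $\mu$, where $z$ is fresh, add the exit $H_v(z\mu)\leftarrow B\mu$. These exits are true, and they cover every true atom $H_v(t)$. If $v$ has length less than $D$, add the transitions $H_v(a(x))\leftarrow H_{va}(x)$ for all $a\in\Sigma$. These are true and complete.

It remains to give transitions when $v$ has length $D$. We use the following claim.

> If $v(t)$ is an instance of one of the terms $s$, and $t\notin G$, then $v(z)$ is an instance of $s$.

Every occurrence of $z$ in $v(z)$ has depth at least $D$. So every position of $s$ is a nonvariable position of $v(z)$, and the function symbols of $s$ agree with those of $v(z)$. Suppose that a variable occurs at two positions of $s$, and let $s_1,s_2$ be the subterms of $v(z)$ at these positions. They become equal when $z$ is replaced by $t$. If $s_1\ne s_2$, then at some position one of them has $z$ and the other has a term $s_3\ne z$, with $t=s_3[z:=t]$. Comparing sizes shows that $s_3$ is ground. Then $t$ is a ground subterm of $v(z)$, and hence of a letter, so $t\in G$. This contradiction proves the claim.

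Now take each clause $H(s)\leftarrow B$ and each $\mu$ with $s\mu=v(z)$. The clause $H_v(z)\leftarrow B\mu$ is true. The arguments in $B\mu$ are subterms of $v(z)$, so each is ground or can be written as a word over $\Sigma$. Evaluate the ground atoms by Lemma A.5(b). If one is false, discard the clause; otherwise delete them.

For each $a\in\Sigma$, substitute $a(x)$ for $z$. Then, as long as the body has an atom $Q(b(u(x)))$ with $b\in\Sigma$ and $u$ a word, choose a transition $Q(b(x))\leftarrow S(x)$ and replace that atom by $S(u(x))$. Words get shorter, so this process terminates. Add every resulting clause $H_v(a(x))\leftarrow S'(x)$ as a transition. All these clauses are true.

For completeness, suppose that $H_v(t)$ is true and that $t=a(t')$ is plain. By the claim, one of the bodies $B\mu$ is true at $z=t$. Every term $u(t)$, with $u$ a word over $\Sigma$, is plain, because $G$ is closed under subterms. So completeness of the old presentation lets us make each replacement while keeping the body true at $x=t'$. Finally, all parts of the construction take elementary time. □

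The next lemma handles recursion through narrow licenses. Its two inference rules adapt the saturation method of Bouajjani et al. [1997].

**Lemma A.7.** *Consider a presentation and a finite set of clauses whose heads use new predicates and whose bodies use new predicates and states. Suppose that every argument in these clauses is in $G$ or is a word over $\Sigma$ applied to a variable. Let $M$ be the least model of the clauses in which the states keep their meanings. In elementary time we can extend the presentation so that the new predicates are states, with their meanings in $M$.*

*Proof.* We first reduce to one letter at a time, as Seidl and Verma do. Replace each body atom $Q(u(y))$ by $Q^u(y)$, and each head $P(u(x))$ by $P_u(x)$. For the empty word these predicates are $Q$ and $P$; otherwise they are new. For each prefix $wa$ of $u$, add, respectively,
$$Q^{wa}(x)\leftarrow Q^w(a(x))\quad\text{(a push clause)},\qquad P_w(a(x))\leftarrow P_{wa}(x)\quad\text{(a pop clause)}.$$
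This does not change $M$ on the original predicates. Each original clause now has one of the forms
$$P(x)\leftarrow S(x),\ \text{tests}\qquad\text{or}\qquad P(t)\leftarrow\text{tests}\quad(t\in G).$$
Here a *test* is a ground atom with its argument in $G$, or the set $S'(y)$ of all body atoms on a variable $y$ that is not in the head. A test *succeeds* if it has a solution. We call these the *main* clauses. For each push clause $P(x)\leftarrow Q(a(x))$ and each $a(t)\in G$, we add the main clause $P(t)\leftarrow Q(a(t))$, whose body is a test.

We work in rounds. Initially, only the main clauses without tests are *enabled*. In each round, let $C$ consist of the pop clauses, the enabled clauses with their tests erased, the old transitions, and the clause $Q(x)\leftarrow Q(x)$ for every predicate $Q$. Close $C$ under the following rules, where $\alpha$ is a letter in $\Sigma$ or the empty word.

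1. From $P(x)\leftarrow Q_1(x),\ldots,Q_m(x)$, with $m\ge0$, and clauses $Q_j(\alpha(x))\leftarrow S_j(x)$ for all $j$, infer $P(\alpha(x))\leftarrow(\bigcup_jS_j)(x)$.
2. If $P(x)\leftarrow Q(a(x))$ is a push clause, then from $Q(a(x))\leftarrow S(x)$ infer $P(x)\leftarrow S(x)$.

There are only exponentially many clauses of these forms. Let $I$ be the least model of $C$ that contains the true atoms of the old states. We will enable a clause only if its tests succeed in $M$. So every clause in $C$ is true in $M$. Hence $I\subseteq M$, and the old states keep their meanings in $I$.

We next describe $I$ by a presentation. Suppose that $P(t)\in I$ and $t\notin G$. We claim the following.

(i) If $t=a(t')$ with $a\in\Sigma$, then $C$ has a clause $P(a(x))\leftarrow S(x)$ with $S(t')\subseteq I$.

(ii) If $t$ is not plain, then $C$ has a clause $P(x)\leftarrow S(x)$ such that $S$ consists of old states and $S(t)\subseteq I$.

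For an old state $P$, (i) is completeness, and (ii) is given by $P(x)\leftarrow P(x)$. For a new predicate, we use induction on the generation of $I$. The clause that generates $P(t)$ is not a ground fact, since $t\notin G$. If its head is $P(b(x))$, then $t$ is plain, so $b=a$ and this clause satisfies (i). If its head is $P(x)$, apply the induction hypothesis to its body and then use rule 1, with $\alpha=a$ in case (i) and $\alpha$ empty in case (ii).

Put all new predicates at a new highest level. Their transitions are the clauses of $C$ of the form in (i). Their exits are the clauses of $C$ of the form in (ii), together with the facts $P(t)\in I$ with $t\in G$. We can compute these facts bottom-up, because $G$ is closed under subterms and Lemma A.5(b) decides the old ground atoms. By (i) and (ii), this is a presentation of $I$.

Using Lemma A.5(b), enable every main clause whose tests all succeed in $I$. These tests also succeed in $M$. If a new clause has been enabled, start another round from the original presentation.

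In the last round, $I$ satisfies all main clauses and all pop clauses. Consider a push clause $P(x)\leftarrow Q(a(x))$ with $Q(a(t))\in I$. If $a(t)\in G$, then the added main clause gives $P(t)\in I$. Otherwise (i) and rule 2 give $P(t)\in I$. So $I$ is a model of all the clauses, and $I=M$.

Every round but the last enables a clause, and every round starts from the original presentation. So the total time is elementary. □

**Theorem 4.2.** *(a) There is a constant $c$ such that, given any query and any $r$, we can decide in time $\exp_{c(r+1)}(N)$ whether the query holds with rank $r$. (b) For each fixed $k\ge1$, deciding whether a query holds with rank $2k+2$ is hard for nondeterministic $k$-fold exponential time, even for queries in $\mathcal W_1\cap\mathcal L_1$ with no principal variables.*

*Proof.* For (a), make copies $\mathit{Yields}^i_g$ and $\mathit{Says}^i_q$ of the predicates of $\Pi$, for $0\le i\le r$. Take a copy of each clause (1) for each $i$. Replace (2) by
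$$\mathit{Says}^i_q(x)\leftarrow\mathit{Yields}^i_g(x)\ \text{ if $g$ is narrow},\qquad \mathit{Says}^i_q(x)\leftarrow\mathit{Yields}^{i-1}_g(x)\ \text{ if $g$ is wide and $i\ge1$}.$$
By Lemma A.1, $\mathit{Yields}^r_g(e')$ has a proof iff $g$ yields $e'$ through derivations of rank at most $r$.

Let the signature consist of the symbols in $\Pi$ and in the targets. Let $\Sigma$ consist of all letters over this signature that are no larger than the largest argument in $\Pi$. Then every context of at most that size is a word over $\Sigma$, so the assumption of Lemma A.6 holds. Let $G$ be the smallest set that has the required properties and contains the ground arguments in $\Pi$. By Lemma A.3(b), $G$ is finite. Both sets can be computed in elementary time.

Start with the presentation that has no states. For $i=0,\ldots,r$, first use Lemma A.7 to add the predicates $\mathit{Says}^i_q$ and the predicates $\mathit{Yields}^i_g$ with $g$ narrow. Then use Lemma A.6 to add the predicates $\mathit{Yields}^i_g$ with $g$ wide. Finally, use Lemma A.5(b) to evaluate $\mathit{Yields}^r_g(e')$ for every $g\in L\cup R$ and every target $e'$, and search for a chain. This is a composition of $O(r+1)$ procedures that each take elementary time, which gives the bound.

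For (b), we combine Savitch's [1970] idea of halving a computation with Stockmeyer's [1974] idea of using one yardstick to measure an exponentially longer one.

Write the configurations of a nondeterministic Turing machine as terms $\mathit{conf}(q,x,y)$, where $x$ and $y$ are stacks holding the two halves of the tape. Its steps are then given by finitely many rewrite rules, applied at the root. Add a rule that rewrites accepting configurations to $\mathit{yes}$, the rule $\mathit{yes}\Rightarrow\mathit{yes}$, and the rules
$$\begin{aligned}\mathit{walk}(0(u),x,y,\mathit{node}(z,t_0,t_1))&\Rightarrow\mathit{walk}(u,x,z,t_0),\\ \mathit{walk}(1(u),x,y,\mathit{node}(z,t_0,t_1))&\Rightarrow\mathit{walk}(u,z,y,t_1).\end{aligned}$$
Let $\Rightarrow$ denote one root rewrite by any of these rules. The initial configuration rewrites to $\mathit{yes}$ in exactly $j$ steps iff the machine can accept in fewer than $j$ steps.

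Given $m\ge1$, form the program with a fact $\mathit{Step}(s,s')$ for each rule $s\Rightarrow s'$, the clause
$$\mathit{Iter}_0(x_0,x_m)\leftarrow\mathit{Step}(x_0,x_1),\ldots,\mathit{Step}(x_{m-1},x_m),$$
and the following clauses for $0\le i<k$:
$$\mathit{All}_i(u)\leftarrow\mathit{Iter}_i\big(\mathit{walk}(u,x,y,t),\mathit{walk}(\mathit{box}(x,y,t),x',y',t')\big),\ \mathit{Step}(x',y'),\tag{4}$$
$$\mathit{All}_i(u)\leftarrow\mathit{All}_i(0(u)),\ \mathit{All}_i(1(u)),\tag{5}$$
$$\mathit{Iter}_{i+1}(x,y)\leftarrow\mathit{All}_i(\mathit{box}(x,y,t)).\tag{6}$$
Let $m_i=\exp_i(m)$. We show by induction that $\mathit{Iter}_i(s,s')$ has a proof iff $s\Rightarrow^{m_i}s'$. This is clear for $i=0$.

Call a triple $(s,s',t)$ of ground terms *$j$-good* if, for every $w\in\{0,1\}^j$, the two walk rules take $\mathit{walk}(w(b),s,s',t)$ in $j$ steps to a term $\mathit{walk}(b,s_1,s_2,t')$ with $s_1\Rightarrow s_2$. The choice of $b$ does not matter. A triple is $0$-good iff $s\Rightarrow s'$. It is $(j+1)$-good iff $t$ has the form $\mathit{node}(s'',t_0,t_1)$, where $(s,s'',t_0)$ and $(s'',s',t_1)$ are $j$-good. It follows that
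$$s\Rightarrow^{2^j}s'\quad\text{iff}\quad(s,s',t)\text{ is $j$-good for some }t.\tag{7}$$

Assume the statement for $i$, and let $b=\mathit{box}(s,s',t)$. Only the walk rules apply to a term headed by $\mathit{walk}$, and each removes one bit from its first argument. So (4) can prove $\mathit{All}_i(w(b))$ only if $w$ has length $m_i$ and the term $\mathit{box}(x,y,t)$ in (4) is instantiated to $b$. In that case (4) proves the atom exactly when $w$ passes the test in the definition of goodness.

Clause (5) only lengthens $w$, and proofs are finite. So $\mathit{All}_i(w(b))$ has no proof if $w$ is longer than $m_i$. A proof of $\mathit{All}_i(b)$ must therefore use (5) for exactly $m_i$ levels and then use (4) on every word of that length. Thus $\mathit{All}_i(b)$ has a proof iff $(s,s',t)$ is $m_i$-good. By (6) and (7), the statement holds for $i+1$.

Now take the query for $\mathit{Iter}_k(s_0,\mathit{yes})$, where $s_0$ is the initial configuration. By Lemma A.2, it holds iff the machine can accept in fewer than $\exp_k(m)$ steps. It can be constructed in time polynomial in $k$, $m$, and the sizes of the machine and its input. It has no unions and no principal variables.

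Only the licenses for (5) are recursive, and they are narrow, so the query is in $\mathcal W_1$. The other licenses on a branch are at most $k$ for (6), at most $k$ for (4), one for $\mathit{Iter}_0$, and one fact. So every derivation has rank at most $2k+2$. Taking $m$ to be a suitable polynomial in the length of the input proves (b). □

**Theorem 4.3.** *Answering queries is (a) NEXPTIME-complete for $\mathcal W_0$, (b) decidable and Tower-complete for $\mathcal W_1$, and (c) undecidable for $\mathcal W_k$ if $k\ge2$.*

*Proof.* Part (c) follows from Theorem 4.1. For the other parts, note that the license used at a node of a derivation affects the license used at its parent. So a license that is used twice on a branch is recursive.

For (b), a query in $\mathcal W_1$ therefore holds iff it holds with rank $N$. By Theorem 4.2(a), the problem is in Tower. Conversely, suppose that a machine runs in time $\exp_{f(\ell)}(1)$ on inputs of length $\ell$, where $f$ is elementary. The construction for Theorem 4.2(b), with $m=1$ and $k=f(\ell)+1$, is an elementary reduction from its language to answering queries in $\mathcal W_1$.

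For the lower bound in (a), which is essentially that of Dantsin and Voronkov [1997], take the facts for $\mathit{Step}$ above and the clauses
$$I_0(x,y)\leftarrow\mathit{Step}(x,y),\qquad I_{j+1}(x,z)\leftarrow I_j(x,y),I_j(y,z)\quad(0\le j<m).$$
Then $I_m$ defines $\Rightarrow^{2^m}$, and Lemma A.2 gives a query with no recursive license.

For the upper bound, call an atom *special* if it is the head of a clause (1) for a grant of width 0, or is $\mathit{Yields}_g(e')$ for a target $e'$. Special atoms are ground, and there are only exponentially many of them. Order the provable ones by the least height of a proof.

In a proof of least height, cut the tree at every special atom below the root. These atoms come earlier in the order. Below the root, the remaining tree expands only nonrecursive licenses. By Lemma A.1 and the observation above, it has height $O(N)$, and hence exponential size.

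We can therefore guess a list of special atoms and, for each, a tree of clauses of exponential size in which earlier atoms on the list may serve as leaves. Whether such a tree has a ground instance that proves its atom is a unification problem, solvable in time polynomial in the size of the tree. We accept if all trees pass and the listed atoms give a chain. □

**Theorem 5.1.** *For fixed $n$ and $h$, queries in $\mathcal M^{n,h}$ can be answered in time $N^{O((n+1)(h+1))}$. Moreover, $\mathcal L_0\cap\mathcal L_1\cap\mathcal L_2^n\cap\mathcal L_3^h\subsetneq\mathcal M^{n,h+1}$.*

*Proof.* We represent terms by dags, so that equality, matching, and unification take polynomial time.

We first find the basic grants, by computing the relation "affects". For each pair of grants, enumerate the values of all principal variables of a simple grant, and of the loose variables of any other grant, which must be tight. There are at most $N^{2n}$ cases. The remaining principal variables occur outside unions. So, for each conjunct, a case reduces to checking the issuer and unifying two well-typed terms, where a principal variable may be bound only to another such variable or to a primitive principal.

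Next, let $g$ be basic, and let $e'$ be a closed conclusion given as a dag. We show how to decide whether $g$ yields $e'$ in time polynomial in $N^{n+1}$ and the size of the dag. Only basic licenses can be used in the relevant derivations, so restrict $\Pi$ to the basic grants. The resulting program has size $N^{O(n+1)}$, and each of its arguments is ground or a context.

Factor these contexts into letters. This takes polynomial time, since a nonground subterm is an inner factor exactly when its occurrences cover all occurrences of the variable. Let $\Sigma$ be the set of letters obtained. Let $G$ be the smallest set that has the required properties and contains $e'$ and the ground arguments. By Lemma A.3(b), $G$ has a dag of polynomial size.

Run the construction of Lemma A.7 with no old states. Because the grants are simple, no variable occurs in two body atoms of a clause. So each test is a single atom, and each initial clause of $C$ has at most one body atom. Rules 1 and 2 preserve this property, so $C$ has polynomial size.

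We can also evaluate the tests without Lemma A.5. Ground tests are evaluated bottom-up over $G$. A test $Q(y)$ succeeds in $I$ iff we can get from $Q$ to a clause with empty body by repeatedly passing from the head of a clause of $C$ to its body. So there are polynomially many rounds, each taking polynomial time. At the end, the evaluation over $G$ decides $\mathit{Yields}_g(e')$.

Now let $(g,e')$ be an examined pair with $g$ nonbasic, and hence tight. Consider any tight grant and any closed conclusion. Once the loose variables are fixed, every other variable of the antecedent occurs in the conclusion outside unions, and so is determined by matching. Thus the grant has at most $N^n$ instances with that conclusion. It follows that at most $N^{n+1}$ conditions can begin a call path from $(g,e')$, and that each condition has at most $N^{n+1}$ successors. Passing to a successor adds $O(N)$ nodes to a dag.

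Generate all conditions reachable from $(g,e')$, storing each one once. A shortest path to such a condition has no repetitions, so it is a call path. Each reachable condition is therefore at most $h$ steps from $(g,e')$ or from a familiar condition. There are at most $N^{n+1}$ familiar conditions, each with a dag of size $O(N)$. So we generate $O(N^{(n+1)(h+1)})$ conditions, each with a dag of size $O((h+1)N)$.

Mark a generated condition $\mathbf{Said}(q,e'')$ if a basic grant issued by a member of $q$ yields $e''$. Also mark it if a nonbasic grant issued by a member of $q$ has an instance with conclusion $e''$ whose $\mathbf{Said}$ conjuncts are all marked. Repeat until nothing changes. By induction on the marking and on derivations, the marked conditions are exactly the generated conditions that have derivations. This decides whether $g$ yields $e'$.

To answer the query, return false if $e\in E$. Otherwise start with $F=\emptyset$. While $e\notin F$, look for a target $e'\notin E\cup F$ that is yielded by a grant $g$ such that $g\in R$, or such that $\mathbf{Perm}(p,g)\in F$ for some $(p,g)\in L$. Add $e'$ to $F$, or stop if there is no such target. The query holds iff $e$ is eventually added.

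Every member of $F$ has a chain inside $F$, and $F$ is disjoint from $E\cup\{e,e'\}$ when $(g,e')$ is tested. So we test only examined pairs, and the time bound follows.

For the inclusion, consider a query in $\mathcal L_0\cap\mathcal L_1\cap\mathcal L_2^n\cap\mathcal L_3^h$. All its grants are tight. All executions of $\mathbf{Query2}$ terminate, since their call trees have finite branching and finite height.

If $(g,e')$ is examined, then by Proposition 3.1(a), $g$ belongs to the set $R'$ of the initial call when $e'=e$, and to that of the call $\mathbf{Query2}(e',L,R,E\cup\{e\})$ otherwise. So, for each instance $d\to e'$ of $g$, some execution calls $\mathbf{Holds2}(d,L,\emptyset)$. The conditions on a call path are distinct, so some execution of that call follows the whole path. Hence a call path has at most $h+1$ conditions, and the query is in $\mathcal M^{n,h+1}$.

The inclusion is proper. A query with $L=\emptyset$ and $R=\{\forall x(\mathbf{Said}(p,\mathbf{Perm}(p,x))\to\mathbf{Pr}(p))\}$ has only a basic grant, but it is not in $\mathcal L_0$. □

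## References

Bouajjani, A., Esparza, J., and Maler, O. 1997. Reachability analysis of pushdown automata: Application to model-checking. In *Proc. CONCUR*. LNCS 1243, 135–150.

Comon-Lundh, H. and Cortier, V. 2003. New decidability results for fragments of first-order logic and application to cryptographic protocols. In *Proc. RTA*. LNCS 2706, 148–164.

Dantsin, E. and Voronkov, A. 1997. Complexity of query answering in logic databases with complex values. In *Proc. LFCS*. LNCS 1234, 56–66.

Halpern, J. Y. and Weissman, V. 2008. A formal foundation for XrML. *J. ACM 55*, 1. arXiv:0808.1215.

Hanschke, P. and Würtz, J. 1993. Satisfiability of the smallest binary program. *Inf. Process. Lett. 45*, 5, 237–241.

Jha, S. and Reps, T. 2004. Model checking SPKI/SDSI. *J. Computer Security 12*, 3–4, 317–353.

Marcinkowski, J. and Pacholski, L. 1992. Undecidability of the Horn-clause implication problem. In *Proc. 33rd FOCS*. 354–362.

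Minsky, M. L. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Savitch, W. J. 1970. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci. 4*, 2, 177–192.

Schmitz, S. 2016. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory 8*, 1. arXiv:1312.5686.

Seidl, H. and Verma, K. N. 2008. Flat and one-variable clauses: Complexity of verifying cryptographic protocols with single blind copying. *ACM Trans. Comput. Logic 9*, 4. arXiv:cs/0511014.

Stockmeyer, L. J. 1974. *The Complexity of Decision Problems in Automata Theory and Logic*. Ph.D. thesis, MIT.
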